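# Sharp C-stationarity inequalities for semidefinite cone complementarity constraints and the Lipschitz constant of the matrix absolute value

Claude

*Autonomous unpublished manuscript*

**Abstract** The Clarke (C-)stationary condition of Ding, Sun and Ye for programs with semidefinite cone complementarity constraints restricts the biactive multipliers by one inequality in the Frobenius norm. We show that the biactive multipliers produced by the generalized Jacobian of the projection are exactly the convex combinations of pairs with a common difference and a nilpotent product. We then find the best dimension-free form of the inequality in every Schatten $p$-norm, $1<p<\infty$. This amounts to proving that
$$\||A|-|B|\|_p\le\cot\frac{\pi}{2p^*}\,\|A-B\|_p,\qquad p^*=\max\{p,p/(p-1)\},$$
for Hermitian matrices, and that no smaller constant works for all orders. It determines the best constant for the self-adjoint absolute value in a 1988 theorem of Davies. For the projection onto the positive semidefinite cone, the best dimension-free Lipschitz constant is shown to be $1/\sin(\pi/p)$ when $p^*\ge4$. For $2<p^*<4$ we only locate it within ten percent.

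## 1 Introduction

Let $\mathcal S^n$ be the space of real symmetric matrices of order $n$. Write $\mathcal S^n_+$ and $\mathcal S^n_-$ for its positive and negative semidefinite cones, and $\Pi$ for the metric projection onto $\mathcal S^n_+$. We consider the mathematical program with semidefinite cone complementarity constraints
$$
\text{(SDCMPCC)}\qquad \min\ f(z)\quad\text{s.t.}\quad h(z)=0,\quad -g(z)\in\mathcal Q,\quad \mathcal S^n_+\ni G(z)\perp H(z)\in\mathcal S^n_- .
$$
The data are continuously differentiable maps between Euclidean spaces, and $\mathcal Q$ is a symmetric cone.

Ding, Sun and Ye [6] derived the strong, Mordukhovich and Clarke (S-, M- and C-) stationary conditions for this problem. The first two rest on exact formulas for normal cones. For the third they wrote the last constraint as
$$G(z)-\Pi(G(z)+H(z))=0\tag{1}$$
and used an estimate for the generalized Jacobian of $\Pi$. Let $X$ and $Y$ be the blocks of the two multipliers on the common kernel of $G(\bar z)$ and $H(\bar z)$. Their condition on these blocks is $\langle X,Y\rangle\le0$, that is,
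$$\|X+Y\|_2\le\|X-Y\|_2 .\tag{2}$$
This is still the working definition; see for instance [16].

For vector complementarity constraints the C-stationary condition holds coordinate by coordinate, so it gives (2) in every $\ell_p$ norm. In this paper we ask what the generalized Jacobian gives in the matrix case. Let $\|\cdot\|_p$ be the Schatten norm, and for $1<p<\infty$ put
$$p'=\frac p{p-1},\qquad p^*=\max\{p,p'\},\qquad c_p=\cot\frac{\pi}{2p^*}.$$
The answer has three forms.

**Multipliers of SDCMPCC.** The pairs $(X,Y)$ that arise from (1) are exactly the convex combinations of pairs $(X_k,Y_k)$ with $X_k-Y_k=X-Y$ and $X_kY_k$ nilpotent. They satisfy
$$\|X+Y\|_p\le c_p\|X-Y\|_p,\qquad 1<p<\infty,\tag{3}$$
and $c_p$ is the smallest constant valid for all block sizes. Condition (2) is the case $p=2$.

**The absolute value and the projection.** For all Hermitian matrices $A$ and $B$ we prove
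$$\||A|-|B|\|_p\le c_p\|A-B\|_p,\qquad 1<p<\infty,\tag{4}$$
$$\|\Pi(A)-\Pi(B)\|_p\le\frac1{\sin(\pi/p)}\|A-B\|_p,\qquad p^*\ge4 .\tag{5}$$
Both constants are the best that do not depend on the order, already for real matrices. We do not know whether (5) holds for $2<p^*<4$.

**Triangular truncation.** In the same ranges of $p$, these numbers are the best dimension-free bounds for the triangular Hilbert transform and for triangular truncation.

Inequality (4) has a long history. Kato [17] showed that no dimension-free constant exists for $p=\infty$. Davies [5] showed the same for $p=1$, and obtained a finite constant for $1<p<\infty$ from Matsaev's theorem on triangular truncation. The equivalence of the two boundedness problems was developed in [7]. The order of growth of the constant, $p^2/(p-1)$, is known from [3]. We are not aware of an earlier determination of its value for any $p\neq2$.

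For functions on the circle, $c_p$ is the norm of the Hilbert transform (Pichorides [22]) and $1/\sin(\pi/p)$ is the norm of the Riesz projection (Hollenbeck and Verbitsky [14]). The lower bounds go back to Gohberg and Krupnik [11]. For the triangular analogues, the first value was known when $p^*$ is a power of two and the second when $p^*=4$; see [10,19].

Our proof attaches to $A$ and $B$ a matrix with real spectrum. Its real part carries $A-B$ and its imaginary part carries $|A|-|B|$, so the reduction loses no constant. We then compare the eigenvalues of this matrix with Heinävaara's tracial joint spectral measure [13] by a Phragmén–Lindelöf argument. The comparison lets us use the scalar inequalities of Pichorides [22], Essén [8] and Verbitsky [25]. For (5) we also need a comparison for singular values, which comes from a Riccati equation. The bound for the triangular Hilbert transform follows quickly from [13] in this way. We prove it in full but make no priority claim for that step.

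The paper is arranged as follows. Section 2 collects background. Section 3 describes the action of the generalized Jacobian. Section 4 proves the inequalities for matrices with real spectrum, and Sect. 5 derives (4), (5) and their sharpness. Section 6 returns to SDCMPCC, and Sect. 7 treats triangular truncation.

## 2 Preliminaries and preliminary results

The following notation is used throughout.

- $\mathbb H^n$ is the space of Hermitian matrices of order $n$, and $\mathcal O^n$ is the orthogonal group.
- $\lambda_j(T)$ are the eigenvalues of $T$, with multiplicity, and $\sigma_1(T)\ge\sigma_2(T)\ge\cdots$ are its singular values. Thus $\|T\|_p^p=\sum_j\sigma_j(T)^p$.
- $\operatorname{Re}T=(T+T^*)/2$ and $\operatorname{Im}T=(T-T^*)/(2i)$.
- For $A\in\mathbb H^n$ we set $A_\pm=(|A|\pm A)/2$ and $\Pi(A)=A_+$.
- $\circ$ is the Hadamard product.
- $\mathbb T$ is the unit circle, and $\mathbb E$ is the mean over $\zeta=e^{i\theta}\in\mathbb T$.

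On $\mathcal S^n$, on $\mathbb H^n$ and on $\mathbb C^{n\times n}$, the dual norm of $\|\cdot\|_p$ is $\|\cdot\|_{p'}$.

### 2.1 Background in variational analysis in matrix spaces

Let $A=Q\operatorname{diag}(\lambda)Q^*$ be a nonsingular Hermitian matrix. Then $\Pi$ is differentiable at $A$, and its derivative is the self-adjoint operator
$$\Pi'(A)D=Q\,(\Sigma\circ Q^*DQ)\,Q^*,\qquad \Sigma_{jk}=\frac{(\lambda_j)_++(\lambda_k)_+}{|\lambda_j|+|\lambda_k|};\tag{6}$$
see [2, Theorem V.3.3]. On $\mathcal S^n$ these are the only points of differentiability [20].

For $A\in\mathcal S^n$, let $\partial_B\Pi(A)$ be the set of limits of derivatives along sequences tending to $A$. Its convex hull is the Clarke generalized Jacobian $\partial^c\Pi(A)$. Since $\Pi'(tA)=\Pi'(A)$ for $t>0$, the set $\partial_B\Pi(0)$ is the closure of the set of all derivatives.

For $Q\in\mathcal O^n$ and $\epsilon\in\{0,1\}^n$ define
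$$\mathcal P_{Q,\epsilon}D=Q\,(E_\epsilon\circ Q^TDQ)\,Q^T,\qquad (E_\epsilon)_{jk}=\epsilon_{\max\{j,k\}} .$$
The next result is due to Malick and Sendov [18], in different notation.

**Proposition 2.1** *Each $\mathcal P_{Q,\epsilon}$ belongs to $\partial_B\Pi(0)$, and $\partial^c\Pi(0)$ is the convex hull of these operators.*

*Proof* See the Appendix. □

### 2.2 Background in matrix analysis

**Theorem 2.1** (Heinävaara [13]) *Let $A,B\in\mathbb H^n$ and $p>0$. There is a finite positive measure $m$ on $\mathbb T=\{a+ib:a^2+b^2=1\}$ such that*
$$\|xA+yB\|_p^p=\int|xa+yb|^p\,dm\qquad\text{for all }x,y\in\mathbb R.\tag{7}$$

In [13] the measure lives on the plane. Multiplying it by $(a^2+b^2)^{p/2}$ and projecting radially gives the form above.

**Theorem 2.2** (Horn; see [15, Theorem 3.3.14]) *Let $\psi$ be continuous on $[0,\infty)$, with $t\mapsto\psi(e^t)$ increasing and convex. For square matrices $M_1,M_2$ of the same order,*
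$$\sum_j\psi(\sigma_j(M_1M_2))\le\sum_j\psi\big(\sigma_j(M_1)\sigma_j(M_2)\big).$$

**Theorem 2.3** (Avram [1], Parter [21]) *Let $T_N(w)$ be the Toeplitz matrix of order $N$ whose symbol is a trigonometric polynomial $w$. Then $N^{-1}\|T_N(w)\|_p^p\to\mathbb E|w|^p$ as $N\to\infty$.*

### 2.3 A scalar function

For $1<p<2$ let
$$\varphi(u+iv)=\operatorname{Re}\,(|u|+iv)^p,\qquad \kappa=\int_0^\infty\log(1+s^2)\,\frac{ds}{s^{p+1}},\qquad \vartheta=\frac\pi{2p},$$
with the principal branch of the power. The inequalities in part (c) below are those of [22] and [8,25].

**Lemma 2.1** *Let $1<p<2$.*

(a) *The function $\varphi$ is harmonic off the imaginary axis, and $\varphi(t\lambda)=|t|^p\varphi(\lambda)$ for real $t$. Moreover*
$$|\varphi(\lambda+w)-\varphi(\lambda)|\le p(|\lambda|+|w|)^{p-1}|w| .$$

(b) *For every $\lambda\in\mathbb C$,*
$$\kappa\,\varphi(\lambda)=\int_0^\infty\log|1+s^2\lambda^2|\,\frac{ds}{s^{p+1}} .$$

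(c) *If $a^2+b^2=1$, then*
$$|b|^p\le(\tan\vartheta)^p|a|^p-\frac{(\sin\vartheta)^{p-1}}{\cos\vartheta}\,\varphi(a+ib),\tag{8}$$
$$1\le(\cos\vartheta)^{-p}|a|^p-(\tan\vartheta)\,\varphi(a+ib).\tag{9}$$

*Proof* See the Appendix. □

## 3 Expression of the action of the generalized Jacobian

**Lemma 3.1** *Let $U,V\in\mathcal S^n$. Then $UV$ is nilpotent if and only if $U=\mathcal P_{Q,\epsilon}(U+V)$ for some $Q$ and $\epsilon$.*

*Proof* Call the entries $(j,l)$ with $\max\{j,l\}=k$ the $k$th hook of a matrix. The equality says that, in the basis $Q$, the $k$th hook of $U$ vanishes when $\epsilon_k=0$ and that of $V$ vanishes when $\epsilon_k=1$.

Suppose that the last hook of $U$ or of $V$ vanishes, and let $U',V'$ be the leading blocks of order $n-1$. Then $UV$ is block triangular with diagonal blocks $U'V'$ and $0$. Hence $UV$ is nilpotent exactly when $U'V'$ is. By induction, the equality implies nilpotency.

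Conversely, if $UV$ is nilpotent, then $U$ or $V$ is singular. Take a unit vector in its kernel as the last basis vector, and apply the induction hypothesis to $U',V'$. □

**Theorem 3.1** *For every $D\in\mathcal S^n$,*
$$\partial^c\Pi(0)D=\operatorname{co}\{U\in\mathcal S^n:\ U(D-U)\text{ is nilpotent}\}.\tag{10}$$
*The matrices inside the braces are exactly the extreme points of this set.*

*Proof* The formula follows from Proposition 2.1 and Lemma 3.1. A nilpotent matrix has trace zero, so each such $U$ lies on the sphere $\|2U-D\|_2=\|D\|_2$. It is therefore extreme. □

Condition (2) thus replaces the set (10) by the Euclidean ball whose boundary passes through its extreme points. For $D=I$, the set (10) is $\{U:0\preceq U\preceq I\}$, while the ball has radius $\sqrt n/2$.

The generalized Jacobian itself has no description by linear matrix inequalities, even with additional variables.

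**Proposition 3.1** *For $n\ge4$, the set $\partial^c\Pi(0)$ is not a linear image of a spectrahedron.*

*Proof* The linear functional $\mathcal W\mapsto\operatorname{tr}\mathcal W-\frac32\langle I,\mathcal WI\rangle$ takes the value $\sum_k(k-\frac32)\epsilon_k$ at $\mathcal P_{Q,\epsilon}$. This is minimal only for $\epsilon=(1,0,\dots,0)$. The functional therefore exposes the convex hull of the operators $D\mapsto(x^TDx)xx^T$ with $\|x\|=1$.

The cone generated by this face is isomorphic to the dual of the cone of nonnegative quartic forms in $n$ variables. The class of linear images of spectrahedra is closed under affine sections, conic hulls and duality. For $n\ge4$ it does not contain the cone of nonnegative quartic forms, by Scheiderer's theorem [23]. □

## 4 Inequalities for matrices with real spectrum

In the next two propositions $1<p<2$, the matrices $A,B\in\mathbb H^n$ are arbitrary, and $m$ satisfies (7). Formula (7) concerns only real combinations of $A$ and $B$. We show that $m$ also controls the eigenvalues and the singular values of $A+iB$.

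### 4.1 Comparison of eigenvalues

**Proposition 4.1** *We have*
$$\sum_j\varphi(\lambda_j(A+iB))\le\int\varphi(a+ib)\,dm .$$

*Proof* For $\operatorname{Re}z\ge0$ define the continuous functions
$$u(z)=\sum_j\varphi(\lambda_j(zA+iB)),\qquad v(z)=\int\varphi(za+ib)\,dm .$$
We must show that $u(1)\le v(1)$.

*Step 1: $u-v$ is subharmonic for $\operatorname{Re}z>0$.* By Lemma 2.1(b),
$$\kappa\,u(z)=\int_0^\infty\log\big|\det\big(I+s^2(zA+iB)^2\big)\big|\,\frac{ds}{s^{p+1}} .$$
For each $s$ the logarithm has the sub-mean value property in $z$. On a bounded set of $z$ it is at most $n\log(1+Cs^2)$, which is integrable against $s^{-p-1}ds$. By Tonelli's theorem, $u$ is subharmonic.

For $a\ne0$ the point $za+ib$ stays off the imaginary axis, and for $a=0$ it does not depend on $z$. So $v$ is harmonic by Lemma 2.1(a).

*Step 2: $u=v$ on the imaginary axis.* For real $t$, the eigenvalues of $itA+iB$ are $i$ times those of $tA+B$. Hence, by (7),
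$$u(it)=\varphi(i)\|tA+B\|_p^p=\varphi(i)\int|ta+b|^p\,dm=v(it).$$

*Step 3: $u(z)-v(z)=O(|z|^{p-1})$ as $|z|\to\infty$.* Let $a_1,\dots,a_n$ be the eigenvalues of $A$. Since $zA$ is normal, the eigenvalues of $zA+itB$, $0\le t\le1$, lie in the union of the closed discs with centres $za_j$ and radius $\|B\|_\infty$. By continuity in $t$, each connected component of this union contains as many eigenvalues of $zA+iB$ as centres. We can thus number the eigenvalues so that
$$|\lambda_j(zA+iB)-za_j|\le2n\|B\|_\infty .$$
Lemma 2.1(a) now gives
$$u(z)=\varphi(z)\|A\|_p^p+O(|z|^{p-1}),\qquad v(z)=\varphi(z)\int|a|^p\,dm+O(|z|^{p-1}).$$
The leading terms agree by (7).

To finish, fix $\delta\in(p-1,1)$ and $\varepsilon>0$. On the closed half-plane we have $\operatorname{Re}z^\delta\ge|z|^\delta\cos(\delta\pi/2)$. The subharmonic function $u-v-\varepsilon\operatorname{Re}z^\delta$ is therefore nonpositive on the boundary of every sufficiently large half-disc. By the maximum principle, $u(1)-v(1)\le\varepsilon$. Let $\varepsilon\downarrow0$. □

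### 4.2 Comparison of singular values

The second comparison uses a matrix equation and a factorization known from control theory; see [9].

**Proposition 4.2** *We have $\|A+iB\|_p^p\le m(\mathbb T)$.*

*Proof* We first show that every $M\in\mathbb C^{n\times n}$ satisfies
$$\mathbb E\log\det\big(I+(\zeta M+\bar\zeta M^*)^2\big)\ge\sum_j\mathbb E\log\big(1+4\sigma_j(M)^2\cos^2\theta\big).\tag{11}$$

The map $W\mapsto I+M^*W^{-1}M$ sends the compact convex set $\{W:I\preceq W\preceq I+M^*M\}$ into itself. By Brouwer's theorem it has a fixed point $W$. For $\zeta\in\mathbb T$, multiplication gives
$$I+i(\zeta M+\bar\zeta M^*)=(I+i\bar\zeta M^*W^{-1})\,W\,(I+i\zeta W^{-1}M).\tag{12}$$
The determinants of the outer factors are polynomials in $\bar\zeta$ and in $\zeta$ with constant term $1$. By Jensen's formula, the means of the logarithms of their moduli are nonnegative. Since $\det(I+K^2)=|\det(I+iK)|^2$ for Hermitian $K$, the left side of (11) is at least $2\log\det W$.

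Put
$$\psi(\sigma)=\log\frac{1+\sqrt{1+4\sigma^2}}2 .$$
In the scalar case $M=\sigma\ge0$, the fixed point is $e^{\psi(\sigma)}>\sigma$, and both means in Jensen's formula vanish. So the right side of (11) equals $2\sum_j\psi(\sigma_j(M))$.

The function $\psi(e^t)$ is increasing and convex, because $\sigma\psi'(\sigma)=1-(1+4\sigma^2)^{-1/2}$. Let $w_1\ge\dots\ge w_n\ge1$ be the eigenvalues of $W$. By the fixed point equation, $W^{-1/2}M$ has singular values $\sqrt{w_j-1}$. Theorem 2.2, applied to $M=W^{1/2}(W^{-1/2}M)$, yields
$$\sum_j\psi(\sigma_j(M))\le\sum_j\psi\Big(\sqrt{w_j(w_j-1)}\Big)=\sum_j\log w_j .$$
This proves (11).

Now let $T=A+iB$. Apply (11) to $M=sT/2$ and integrate against $s^{-p-1}ds$. By Lemma 2.1(b),
$$\mathbb E\,\|A\cos\theta-B\sin\theta\|_p^p\ge\|T\|_p^p\;\mathbb E|\cos\theta|^p .$$
By (7), the left side is $m(\mathbb T)\,\mathbb E|\cos\theta|^p$. □

### 4.3 The two inequalities

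For $C\in\mathbb H^n$, let $C^\triangle$ be the upper triangular matrix with diagonal entries $C_{jj}$ and entries $2C_{jk}$ for $j<k$. Then $\operatorname{Re}C^\triangle=C$, and $C^\triangle$ has real spectrum.

**Theorem 4.1** *Suppose that all eigenvalues of $T\in\mathbb C^{n\times n}$ are real. Then*
$$\|\operatorname{Im}T\|_p\le c_p\|\operatorname{Re}T\|_p,\qquad 1<p<\infty,\tag{13}$$
$$\|T\|_p\le\frac1{\cos(\pi/(2p))}\|\operatorname{Re}T\|_p,\qquad 1<p\le2 .\tag{14}$$

*Proof* Write $T=A+iB$ with $A,B$ Hermitian. For $p=2$ both statements follow from
$$\|A\|_2^2-\|B\|_2^2=\operatorname{Re}\operatorname{tr}T^2\ge0 .$$

Let $1<p<2$. Since $\varphi\ge0$ on the real axis, Proposition 4.1 gives $\int\varphi\,dm\ge0$. Integrating (8) against $m$ and using (7), we obtain $\|B\|_p\le(\tan\vartheta)\|A\|_p$. This is (13), because $\tan\vartheta=c_p$. Integrating (9) and using Proposition 4.2, we obtain
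$$\|T\|_p^p\le m(\mathbb T)\le(\cos\vartheta)^{-p}\|A\|_p^p ,$$
which is (14).

Let $p>2$. By Schur's theorem we may assume that $T$ is upper triangular, with real diagonal. For $C\in\mathbb H^n$ the number $\operatorname{tr}(TC^\triangle)$ is then real. Taking its imaginary part, and applying (13) to $C^\triangle$ with exponent $p'$, gives
$$\operatorname{tr}(BC)=-\operatorname{tr}(A\operatorname{Im}C^\triangle)\le c_{p'}\|A\|_p\|C\|_{p'} .$$
Since $c_{p'}=c_p$, duality proves (13). □

## 5 Sharp Lipschitz constants

**Proposition 5.1** *Let $U,V\in\mathbb H^n$, and suppose that all eigenvalues of $UV$ lie in $[0,\infty)$. Then*
$$\|U-V\|_p\le c_p\|U+V\|_p,\qquad 1<p<\infty,\tag{15}$$
$$\|U\|_p\le\frac1{\sin(\pi/p)}\|U+V\|_p,\qquad 4\le p<\infty .\tag{16}$$

*Proof* Let
$$T=\begin{bmatrix}0&U\\V&0\end{bmatrix}.$$
Then $T^2=\operatorname{diag}(UV,VU)$, so $T$ has real spectrum. Moreover
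$$2\operatorname{Re}T=\begin{bmatrix}0&U+V\\U+V&0\end{bmatrix},\qquad 2i\operatorname{Im}T=\begin{bmatrix}0&U-V\\V-U&0\end{bmatrix}.$$
The singular values of these matrices are those of $U+V$ and of $U-V$, each taken twice. Thus (13) gives (15).

For (16) we use a variant of Cotlar's doubling argument [4]. Put $r=p/(p-2)\in(1,2]$. Choose an orthonormal basis in which $UV$ is upper triangular, and let $F=(|U|^{p-2})^\triangle$ in this basis. Both $F$ and $UV$ are upper triangular with nonnegative diagonal, so $\operatorname{tr}(FUV)\ge0$. Hölder's inequality then gives
$$\|U\|_p^p=\operatorname{Re}\operatorname{tr}(FU^2)\le\operatorname{Re}\operatorname{tr}\big(FU(U+V)\big)\le\|F\|_r\|U\|_p\|U+V\|_p .$$
Since $\cos(\pi/(2r))=\sin(\pi/p)$, inequality (14) shows that $\|F\|_r\le\|U\|_p^{p-2}/\sin(\pi/p)$. This proves (16). □

The lower bounds use the classical test functions of [11,22]. We transfer them to Toeplitz matrices, as in [19].

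**Proposition 5.2** *Let $1<p<\infty$. Take suprema over all orders and all real symmetric $U,V$ such that $UV$ is nilpotent and $U+V\ne0$. Then*
$$\sup\frac{\|U-V\|_p}{\|U+V\|_p}\ge c_p,\qquad \sup\frac{\|U\|_p}{\|U+V\|_p}\ge\frac1{\sin(\pi/p)} .$$

*Proof* Let $\omega$ be a real polynomial with $\omega(0)=0$. Let $R$ be its value at the upper shift matrix of order $N$, and put
$$U=\begin{bmatrix}0&R\\R^T&0\end{bmatrix},\qquad V_0=\begin{bmatrix}0&R^T\\R&0\end{bmatrix}.$$
The product $UV_0=\operatorname{diag}(R^2,(R^T)^2)$ is nilpotent. We take $V=\tau V_0$ with $\tau$ real.

Suppose that, for some real $\eta,\tau$ and some constant $C$,
$$\|U+\eta V_0\|_p\le C\|U+\tau V_0\|_p\qquad\text{for all }N\text{ and }\omega .$$
By Theorem 2.3,
$$\|\omega+\eta\bar\omega\|_{L^p(\mathbb T)}\le C\|\omega+\tau\bar\omega\|_{L^p(\mathbb T)} .\tag{17}$$

For $0<s<1/p$, the function $\omega_s(z)=((1+z)/(1-z))^s$ belongs to the Hardy space $H^p$ and has real Taylor coefficients. Approximation by Fejér means extends (17) to $\omega=\omega_s-1$. On the circle,
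$$|\omega_s|=|\cot(\theta/2)|^s,\qquad \arg\omega_s=\pm\pi s/2,$$
and so $|\omega_s+\eta\bar\omega_s|=|1+\eta e^{i\pi s}|\,|\omega_s|$. As $s\uparrow1/p$, the norm $\|\omega_s\|_{L^p}$ tends to infinity. Dividing (17) by this norm and passing to the limit, we get
$$|1+\eta e^{i\pi/p}|\le C\,|1+\tau e^{i\pi/p}| .$$

The choices $\eta=-\tau=\pm1$ give $C\ge\cot(\pi/(2p))$ and $C\ge\tan(\pi/(2p))$, and the larger of these is $c_p$. The choice $\eta=0$, $\tau=-\cos(\pi/p)$ gives $C\ge1/\sin(\pi/p)$. □

We can now prove the main result.

**Theorem 5.1** *Let $1<p<\infty$.*

(a) *Inequality (4) holds for all Hermitian matrices of all orders.*

(b) *If $p^*\ge4$, the same is true of (5).*

(c) *If $2\le p^*\le4$, inequality (5) holds with the constant $2^{1-2/p^*}$ in place of $1/\sin(\pi/p)$.*

(d) *For every $p$, a Lipschitz constant valid on $(\mathcal S^n,\|\cdot\|_p)$ for all $n$ is at least $c_p$ for the absolute value, and at least $1/\sin(\pi/p)$ for $\Pi$.*

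*Proof* Put $U=A_+-B_+$ and $V=B_--A_-$. Then $U+V=A-B$ and $U-V=|A|-|B|$. Since $A_+A_-=B_+B_-=0$,
$$UV=A_+B_-+B_+A_-=(A_++B_+)(A_-+B_-).$$
(A computation of this kind underlies the $P_2$-property of Gowda and Song [12].) A product of two positive semidefinite matrices has its eigenvalues in $[0,\infty)$. Proposition 5.1 therefore proves (a), and it proves (b) for $p\ge4$.

Next we observe that $\Pi$ is $C$-Lipschitz in a given norm if and only if all derivatives (6) have operator norm at most $C$. One direction is clear. For the other, integrate along the segment between two nonsingular matrices, which contains only finitely many singular ones, and then use continuity. The derivatives are self-adjoint, so their norms for $p$ and $p'$ agree. This proves (b) for $p\le4/3$.

For (c), let $M\in\mathbb C^{n\times n}$. Apply the derivative at $\operatorname{diag}(\lambda,\lambda)$ to
$$\widehat M=\begin{bmatrix}0&M\\M^*&0\end{bmatrix}.$$
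By (b), $\|\Sigma\circ M\|_p\le\sqrt2\,\|M\|_p$ when $p^*=4$. For $p=2$ the constant is at most $1$, since $0\le\Sigma_{jk}\le1$. The Riesz–Thorin theorem for Schatten classes [10] gives the bound $2^{1-2/p^*}$ in between. The observation above completes the proof of (c).

For (d), suppose that $|\cdot|=2\Pi-\mathrm{id}$ is $C$-Lipschitz on every $\mathcal S^n$. Its derivatives and their limits then have norm at most $C$. By Proposition 2.1, this includes every operator $2\mathcal P_{Q,\epsilon}-\mathrm{id}$. Lemma 3.1 gives $\|U-V\|_p\le C\|U+V\|_p$ whenever $UV$ is nilpotent, and Proposition 5.2 gives $C\ge c_p$. The argument for $\Pi$ is the same. □

*Remark 5.1* For $2<p^*<4$ the theorem does not determine the constant of $\Pi$. The ratio of the bounds in (c) and (d) is $2^{1-2/p^*}\sin(\pi/p^*)$, which is less than $1.1$ on this interval.

*Remark 5.2* Parts (a)–(c) extend to bounded self-adjoint operators on a separable Hilbert space whose difference lies in the Schatten class. Compress both operators by finite rank projections increasing to the identity. The absolute values of the compressions converge strongly, and Schatten norms are lower semicontinuous under strong convergence.

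The constant $c_p$ also serves for the usual smoothings of (1), which replace $|t|$ by a convex function such as $\sqrt{t^2+\mu^2}$.

**Corollary 5.1** *Let $\rho:\mathbb R\to\mathbb R$ be convex and $1$-Lipschitz. Then $\|\rho(A)-\rho(B)\|_p\le c_p\|A-B\|_p$ for all $A,B\in\mathbb H^n$ and $1<p<\infty$.*

*Proof* Replace $\rho$ by its piecewise linear interpolant at the eigenvalues of $A$ and $B$. This has the form $d_0+d_1t+\sum_k\nu_k|t-t_k|$, with $\nu_k\ge0$ and $|d_1|+\sum_k\nu_k\le1$. Apply (4) to each absolute value and use $c_p\ge1$. □

## 6 C-stationary conditions

Let $\bar z$ be feasible for SDCMPCC, and write
$$A=G(\bar z)+H(\bar z)=\overline P\operatorname{diag}(\lambda)\overline P^T,\qquad \overline P\in\mathcal O^n .$$
Let $\alpha$, $\beta$ and $\gamma$ index the positive, zero and negative eigenvalues. Put $\widetilde\Gamma=\overline P^T\Gamma\overline P$, and define $\Sigma_{jk}$ by (6) for $j\in\alpha$, $k\in\gamma$.

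**Definition 6.1** A pair $(\Gamma^G,\Gamma^H)\in\mathcal S^n\times\mathcal S^n$ is a *Clarke pair* at $\bar z$ if
$$\Gamma^H=-\mathcal V(\Gamma^G-\Gamma^H)\quad\text{for some }\mathcal V\in\partial^c\Pi(A).$$
The point $\bar z$ is *exactly C-stationary* if there are a Clarke pair and multipliers $\lambda^h$ and $\lambda^g\in\mathcal Q$ such that $\langle\lambda^g,g(\bar z)\rangle=0$ and
$$\nabla f(\bar z)+h'(\bar z)^*\lambda^h+g'(\bar z)^*\lambda^g+G'(\bar z)^*\Gamma^G+H'(\bar z)^*\Gamma^H=0 .$$

This is the multiplier rule that the generalized Jacobian gives for (1), before any estimate is made.

**Theorem 6.1** *Let $\Gamma^G,\Gamma^H\in\mathcal S^n$, and put $X=\widetilde\Gamma^G_{\beta\beta}$ and $Y=\widetilde\Gamma^H_{\beta\beta}$.*

(a) *The pair $(\Gamma^G,\Gamma^H)$ is a Clarke pair if and only if*
$$\begin{gathered}\widetilde\Gamma^G_{\alpha\alpha}=0,\quad\widetilde\Gamma^G_{\alpha\beta}=0,\quad\widetilde\Gamma^H_{\beta\gamma}=0,\quad\widetilde\Gamma^H_{\gamma\gamma}=0,\\ \Sigma_{jk}\widetilde\Gamma^G_{jk}+(1-\Sigma_{jk})\widetilde\Gamma^H_{jk}=0\quad(j\in\alpha,\ k\in\gamma),\end{gathered}\tag{18}$$
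*and $(X,Y)$ is a convex combination of symmetric pairs $(X_k,Y_k)$ with $X_k-Y_k=X-Y$ and $X_kY_k$ nilpotent.*

(b) *Every Clarke pair satisfies (3) for all $1<p<\infty$. If $p^*\ge4$, it also satisfies*
$$\max\{\|X\|_p,\|Y\|_p\}\le\frac1{\sin(\pi/p)}\|X-Y\|_p .$$

(c) *No smaller constants in (b) are valid for all Clarke pairs and all sizes of $\beta$.*

*Proof* By [24, Proposition 2.2], the elements of $\partial^c\Pi(A)$ are exactly the operators that act on $\widetilde\Gamma$ as follows:

- as the identity on the blocks $\alpha\alpha$ and $\alpha\beta$;
- as zero on the blocks $\beta\gamma$ and $\gamma\gamma$;
- by Hadamard multiplication with $\Sigma$ on the block $\alpha\gamma$;
- by an arbitrary $\mathcal W\in\partial^c\Pi(0)$, of order $|\beta|$, on the block $\beta\beta$.

For $\Gamma=\Gamma^G-\Gamma^H$, the first three rules give (18). The last gives $-Y=\mathcal W(X-Y)$. Theorem 3.1 now proves (a).

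The operators $\mathcal W$ and $2\mathcal W-\mathrm{id}$ are convex combinations of limits of derivatives of $\Pi$ and of $|\cdot|$. Their norms are thus bounded by the constants of Theorem 5.1. Replacing $\epsilon_k$ by $1-\epsilon_k$ in Proposition 2.1 shows that $\mathrm{id}-\mathcal W$ also lies in $\partial^c\Pi(0)$. Since
$$X=(\mathrm{id}-\mathcal W)(X-Y),\qquad X+Y=-(2\mathcal W-\mathrm{id})(X-Y),$$
part (b) follows. For (c), take $(X,Y)=(V,-U)$ with $U,V$ as in Proposition 5.2. □

**Corollary 6.1** *Let $\bar z$ be a local solution of SDCMPCC. Suppose that the formulation with constraint (1) is Clarke calm at $\bar z$ in the sense of [6, Definition 2.4]. Then $\bar z$ is exactly C-stationary. In particular, a single multiplier satisfies (18) and satisfies (3) for all $1<p<\infty$.*

*Proof* Under this hypothesis, equations (50) and (51) of [6] provide $\lambda^h$, $\lambda^g$, $\Gamma$ and $\mathcal V\in\partial^c\Pi(A)$ for which Definition 6.1 holds with $\Gamma^G=\Gamma-\mathcal V\Gamma$ and $\Gamma^H=-\mathcal V\Gamma$. Apply Theorem 6.1. □

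*Remark 6.1* The constants do not improve for M-multipliers.By [6, Remark 3.1], a pair $(X,Y)$ is a limiting normal to the complementarity set at the origin exactly when $Y\in D^*\Pi(0)(Y-X)$, where $D^*$ denotes the limiting coderivative. This coderivative contains the action of every element of $\partial_B\Pi(0)$. By Proposition 2.1 and Lemma 3.1, every pair with nilpotent product is therefore an M-multiplier.

The following example shows that the new conditions are strictly stronger than (2).

*Example 6.1* Let $n\ge2$, and put
$$X=I+\sqrt n\,e_1e_1^T,\qquad Y=-I+\sqrt n\,e_1e_1^T .$$
Consider the problem
$$\min\ -\langle X,Z_1\rangle-\langle Y,Z_2\rangle\quad\text{s.t.}\quad\mathcal S^n_+\ni Z_1\perp Z_2\in\mathcal S^n_- .$$
At the origin the only possible multiplier is $(X,Y)$. Since $\langle X,Y\rangle=0$, the origin is C-stationary in the sense of [6].

However, $X-Y=2I$, so a Clarke pair would have to satisfy $0\preceq-Y\preceq2I$. This fails, and the origin is not exactly C-stationary. For $p=4$, inequality (3) reads $n^{1/4}\le1+\sqrt2$. So for $n\ge34$ this single norm test already rejects the origin.

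## 7 Bounds for triangular truncation via complementarity

For $M\in\mathbb C^{n\times n}$, let $\Delta M$ be its upper triangular part, including the diagonal.

**Corollary 7.1** *For $1<p<\infty$,*
$$\|2\Delta M-M\|_p\le c_p\|M\|_p .$$
*If $p^*\ge4$, then also*
$$\|\Delta M\|_p\le\frac1{\sin(\pi/p)}\|M\|_p .$$
*Both constants are the best that do not depend on $n$, even for real matrices.*

*Proof* Let $L=M-\Delta M$, and put $U=\widehat{\Delta M}$ and $V=\widehat L$. Then
$$UV=\operatorname{diag}\big((\Delta M)L^*,\ (\Delta M)^*L\big).$$
The two blocks are strictly triangular, so $UV$ is nilpotent. Proposition 5.1 gives the first inequality, and the second for $p\ge4$. Since $\Delta$ is self-adjoint for the trace inner product, the case $p\le4/3$ follows by duality. Sharpness follows by taking $M=R+\tau R^T$ in the proof of Proposition 5.2. □

## 8 Appendix

*Proof of Proposition 2.1* Take $\lambda_k=(2\epsilon_k-1)t^{n-k}$ in (6) and let $t\downarrow0$. Then $\Sigma\to E_\epsilon$, which proves the first assertion.

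Now let $\lambda$ have nonzero entries, and let $\xi_1,\dots,\xi_n$ be independent exponential random variables with rates $|\lambda_1|,\dots,|\lambda_n|$. For each pair $(j,k)$, select the index $l\in\{j,k\}$ with the smaller $\xi_l$. Put $F_{jk}=1$ if $\lambda_l>0$, and $F_{jk}=0$ otherwise.

For $j\neq k$, the index $j$ is selected with probability $|\lambda_j|/(|\lambda_j|+|\lambda_k|)$. Hence the expectation of $F$ is $\Sigma$. When the indices are listed in decreasing order of $\xi$, the matrix $F$ takes the form $E_\epsilon$.

So every derivative (6) on $\mathcal S^n$ is a convex combination of operators $\mathcal P_{Q,\epsilon}$. These operators form a compact set. Their convex hull is therefore closed and contains $\partial_B\Pi(0)$. □

*Proof of Lemma 2.1* (a) The function $\varphi$ is even, and it equals $\operatorname{Re}\lambda^p$ on the closed right half-plane. The map $u+iv\mapsto|u|+iv$ is $1$-Lipschitz and preserves the modulus. The derivative of $\lambda^p$ has modulus $p|\lambda|^{p-1}$. These facts give all the assertions.

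(b) For $\operatorname{Re}\lambda>0$, the integral $\int_0^\infty\log(1+s^2\lambda^2)s^{-p-1}ds$ is holomorphic in $\lambda$. By scaling it equals $\kappa\lambda^p$ for $\lambda>0$, and hence on the whole half-plane. Taking real parts and using evenness proves the formula off the imaginary axis. It extends to that axis by homogeneity and dominated convergence, because
$$|1-s^2|\le|1+s^2\lambda^2|\le1+s^2\qquad\text{when }|\lambda|=1 .$$

(c) By symmetry and continuity we may take $a+ib=e^{i\theta}$ with $0<\theta<\pi/2$. Let $d=(\sin\vartheta)^{p-1}/\cos\vartheta$, and define
$$F_1(\theta)=\frac{\sin^p\theta+d\cos p\theta}{\cos^p\theta},\qquad F_2(\theta)=\frac{1+\tan\vartheta\cos p\theta}{\cos^p\theta}.$$
Differentiation gives
$$F_1'(\theta)=\frac{p\sin((p-1)\theta)}{\cos^{p+1}\theta}\left(\frac{\sin^{p-1}\theta}{\sin((p-1)\theta)}-d\right),$$
$$F_2'(\theta)=\frac{p\sin((p-1)\theta)}{\cos^{p+1}\theta}\left(\frac{\sin\theta}{\sin((p-1)\theta)}-\tan\vartheta\right).$$

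The two quotients in parentheses have logarithmic derivatives
$$(p-1)\big(\cot\theta-\cot((p-1)\theta)\big)\qquad\text{and}\qquad\cot\theta-(p-1)\cot((p-1)\theta).$$
Both are negative, because $\cot t$ and $t\cot t$ decrease on $(0,\pi/2)$.

Since $\sin((p-1)\vartheta)=\cos\vartheta$, both parentheses vanish at $\theta=\vartheta$. Thus $F_1$ and $F_2$ attain their maxima there. The maximal values are $(\tan\vartheta)^p$ and $(\cos\vartheta)^{-p}$, which gives (8) and (9). □
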